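# Method of reweighted residuals for the robust and efficient solution of strongly monotone stochastic variational inequalities

Claude

*Autonomous unpublished manuscript*

*Keywords:* Stochastic variational inequality; Adversarial contamination; Heavy tails; Sample average approximation; Scenario decomposition

**Abstract.** We estimate the expected value solution $x^*$ of a stochastic variational inequality from $N$ independent scenarios, of which a fraction $\varepsilon<1/2$ may have been replaced arbitrarily. The genuine scenario mappings are continuous and strongly monotone with a known modulus $\mu$. No Lipschitz condition is imposed, and the noise needs a finite covariance $\Sigma$ only at $x^*$. Our method solves polynomially many single-scenario variational inequalities. Given $\varepsilon$ and $\delta$ with $(1-2\varepsilon)N\ge64\log(2/\delta)$, its error is, with probability $1-\delta$,
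$$O\Big(\mu^{-1}(1-2\varepsilon)^{-2}\Big(\sqrt{\operatorname{tr}\Sigma/N}+\sqrt{\|\Sigma\|(\varepsilon+\log(2/\delta)/N)}\Big)\Big).$$
This is optimal for $\varepsilon$ bounded away from $1/2$. Given a bound on the noise instead, the method adapts to $\varepsilon$ and $\delta$. On clean data with a square integrable envelope near $x^*$, that version eventually returns exactly the sample average solution. If the scenarios are monotone and $L$-Lipschitz and only their mean is $\mu$-strongly monotone, a variant reaches the same error for large enough $N$ when $\varepsilon\le c\mu/L$. The order of this threshold is optimal.

## 1. Introduction

Equilibria of traffic networks, markets and games are commonly described by variational inequalities [13]. When the mapping $F(x,\omega)$ depends on random data, one point can rarely solve every scenario, and a deterministic model has to be chosen. The expected value model averages the mapping and is usually solved by sample average approximation (SAA) [17]. Expected residual minimization averages a merit function instead [5,24].

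Lu and Li [22] asked for a procedure that is both robust and efficient. It should withstand heavy tails and outliers, and it should lose nothing when the data are well behaved. By analogy with regression, they minimized a convex combination of the first two moments of the regularized gap function. That model does not reach the goal, since one outlier can move its solution arbitrarily far (Example 2.1). We take up their question. As the target we use the expected value solution $x^*$. It equals the common solution of all scenarios when there is one, although in general it differs from the minimizer in [22].

For $F(x,\omega)=x-\omega$ the problem is mean estimation, where optimal robust estimators are known [23] and can be computed [6,8,9,11,31]. Three main approaches go beyond this case.

The first estimates $\mathbb E[F(x,\omega)]$ robustly at each iterate. See [10,15,20,25] for optimization, [27] for moment equations, and [1,16,30] for saddle points and variational inequalities. The error then depends on the noise at the iterates. If this noise grows like $L\|x-x^*\|$ and the modulus of strong monotonicity is $\mu$, the standard argument tolerates a corrupted fraction of order only $\mu^2/L^2$. Jambulapati et al. [20] passed the corresponding barrier for linear regression with the help of the objective function, which a variational inequality lacks.

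The second approach solves the problem on disjoint blocks and takes a median of the solutions [19]. It needs only the covariance $\Sigma$ of the noise at $x^*$. However, it replaces $\|\Sigma\|$ by $\operatorname{tr}\Sigma$, which costs a factor of up to $\sqrt n$ in dimension $n$. The third approach uses median-of-means tournaments [2]. It gives sharp deviation bounds, but it needs an objective and does not come with an efficient algorithm.

In this paper we show that, when each genuine scenario is continuous and $\mu$-strongly monotone, $x^*$ can be estimated as accurately as a single mean. Let a fraction $\varepsilon<1/2$ of the $N$ scenarios be corrupted, and let $(1-2\varepsilon)N\ge64\log(2/\delta)$. Given $\mu,\varepsilon,\delta$, our method returns $\hat x$ such that, with probability at least $1-\delta$,
$$\|\hat x-x^*\|\le\frac{C}{\mu(1-2\varepsilon)^2}\left(\sqrt{\frac{\operatorname{tr}\Sigma}{N}}+\sqrt{\|\Sigma\|\Big(\varepsilon+\frac{\log(2/\delta)}N\Big)}\right),\tag{1}$$
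where $C$ is an absolute constant. The number of single-scenario problems solved is polynomial in $N$. It does not depend on a Lipschitz constant, on the feasible set or on the size of the outliers. To our knowledge, no earlier method attains (1) with polynomial work under these assumptions.

Given a bound on the noise in place of $\varepsilon$ and $\delta$, the method keeps this guarantee, with the bound in place of $\|\Sigma\|$. Under a local integrability condition it also coincides with SAA on all sufficiently large clean samples. Finally, for monotone $L$-Lipschitz scenarios whose mean is strongly monotone, and for large enough $N$, we reach the accuracy (1) up to a corrupted fraction of order $\mu/L$. No method can improve this order.

The idea is to evaluate each scenario at its own point, displaced from a common center along its own residual. The displacement uses the metric in which the weighted expected residual is largest. Monotonicity then bounds the residuals of the genuine scenarios in terms of the noise at $x^*$, so that large residuals identify outliers.

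The closest precursor is the work of Charikar, Steinhardt and Valiant [4]. They gave each convex loss its own parameter, coupled the parameters by a trace penalty and removed outliers. Their bounds involve the gradient noise over a whole region and do not vanish with $\varepsilon$. We also use the filter of [9,31], dual decomposition by scenarios [26,29], Halpern's iteration [18] with its potential function [12], and Lepski's selection rule [21].

Section 2 fixes the setting and recalls some inequalities. Section 3 describes the method and proves a deterministic error bound. Section 4 derives robustness, efficiency and the extension to monotone scenarios. Section 5 concludes.

## 2. Preliminaries

We write $\|\cdot\|$ for the Euclidean and spectral norms, and $C,c$ for positive absolute constants. Let $S\subseteq\mathbb R^n$ be nonempty, closed and convex, with normal cone $\mathcal N_S$. The problem $VI(f,S)$ asks for $x\in S$ with $0\in f(x)+\mathcal N_S(x)$. The mapping $f$ is $\mu$-strongly monotone on $S$ if
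$$(f(x)-f(y))^\top(x-y)\ge\mu\|x-y\|^2\qquad\forall x,y\in S.$$
If $\mu>0$ and $f$ is also continuous, then $VI(f,S)$ has exactly one solution [13, Theorem 2.3.3].

Let $F:S\times\Omega\to\mathbb R^n$ be measurable in $\omega$. For $\alpha>0$ and a positive definite matrix $G$, the regularized gap function [14] is
$$g(x,\omega)=\max_{y\in S}\Big\{(x-y)^\top F(x,\omega)-\frac\alpha2(x-y)^\top G(x-y)\Big\}.$$
For $S=\mathbb R^n$ it equals $F(x,\omega)^\top G^{-1}F(x,\omega)/(2\alpha)$.

**Example 2.1.** Let $S=\mathbb R$ and $F(x,\omega)=x-\omega$. A convex combination of the sample means of $g$ and $g^2$ is minimized at the root of $\sum_i\psi(x-\omega_i)=0$. Here $\psi(u)=c_1u+c_2u^3$, with $c_1,c_2\ge0$ not both zero. If $\omega_1\to\infty$ while the other samples stay fixed, the root tends to infinity.

We use the following assumptions.

**(A1)** Every $F(\cdot,\omega)$ is continuous and $\mu$-strongly monotone on $S$, where $\mu>0$ is known.

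**(A2)** There is $x^*\in S$ such that $F(x^*,\cdot)$ is square integrable and $0\in\mathbb E[F(x^*,\omega)]+\mathcal N_S(x^*)$. The covariance of $F(x^*,\cdot)$ is denoted by $\Sigma$.

Draw independent samples $\omega_1,\dots,\omega_N$, and put $F_i=F(\cdot,\omega_i)$ and $T_i=F_i+\mathcal N_S$. An adversary inspects them and corrupts at most $\varepsilon N$ scenarios, where $\varepsilon N$ is an integer. The other scenarios are called *genuine*.

A *solve* of scenario $i$ at $z\in\mathbb R^n$ returns a vector $y$. If $i$ is genuine, $y$ is the solution of $VI(F_i-z,S)$, so that $z\in T_i(y)$. If $i$ is corrupted, $y$ is arbitrary and may depend on the whole history. A *round* consists of at most one solve per scenario, one symmetric eigendecomposition and $O(Nn^2)$ further arithmetic operations.

The next lemma collects standard facts. Parts (i)–(iii) follow from symmetrization and contraction, Bousquet's inequality, and the inequality for self-bounding functions [3, Chapters 6, 11 and 12]. Part (iv) is the matrix Chernoff bound [28].

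**Lemma 2.1.** *Let $\zeta_1,\dots,\zeta_N$ be i.i.d. with mean zero and covariance $\Sigma$. Let $\phi:\mathbb R\to\mathbb R$ be $b$-Lipschitz with $\phi(0)=0$, and put*
$$Z=\sup_{\|v\|\le1}\sum_i\big(\phi(v^\top\zeta_i)-\mathbb E\phi(v^\top\zeta_i)\big),\qquad Z'=\sup_{\|v\|\le1}\sum_i\phi(v^\top\zeta_i).$$

(i) *$\mathbb EZ\le2b\sqrt{N\operatorname{tr}\Sigma}$.*

(ii) *If $|\phi|\le B$, then $Z\le2\mathbb EZ+b\sqrt{2tN\|\Sigma\|}+3Bt$ with probability at least $1-e^{-t}$.*

(iii) *If $0\le\phi\le1$, then $\mathbb E\exp(Z')\le\exp((e-1)\mathbb EZ')$.*

(iv) *Let $A_1,\dots,A_N$ be independent symmetric $n\times n$ matrices with $0\preceq A_i\preceq LI$ and $\mathbb EA_i\succeq\mu I$. Then $\frac1N\sum_iA_i\succeq\frac\mu2I$ with probability at least $1-n\exp(-N\mu/(8L))$.*

## 3. Properties of the reweighted residual method

This section is deterministic and assumes only (A1). Fix a level $\eta\in(0,1/2)$ and set
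$$\gamma=1-2\eta,\qquad\tau=16\eta/\gamma,\qquad d=\min\{n,N\},\qquad K=\lceil4d/\eta\rceil.$$
Let $\mathcal P$ be the set of symmetric positive semidefinite $n\times n$ matrices of trace one.

### 3.1. The model with fixed weights

Let $p$ be a probability vector on the scenarios. Indices with $p_i=0$ are omitted. For families of vectors we write $\langle u,v\rangle_p=\sum_ip_iu_i^\top v_i$, with norm $\|\cdot\|_p$. We aim to solve, approximately, the system
$$\xi_i\in T_i(y_i),\quad\sum_ip_i\xi_i=0,\quad y_i=x-\frac\tau\mu P\xi_i,\quad P\in\arg\max_{P'\in\mathcal P}\sum_ip_i\xi_i^\top P'\xi_i.\tag{2}$$
For $\tau=0$ this would be a weighted SAA problem. We call $r_i=\xi_i^\top P\xi_i$ the residual of scenario $i$. When $S=\mathbb R^n$, it is the regularized gap at $y_i$, with $P$ in place of $(2\alpha G)^{-1}$.

We need a spectral clipping operation. Given $v=(v_i)\ne0$, write $\sum_ip_iv_iv_i^\top=\sum_lc_l^2b_lb_l^\top$, with $c_l\ge0$ and an orthonormal basis $(b_l)$. Let $\lambda>0$ be the unique root of $\tau\lambda=\sum_l(c_l-\lambda)_+$, and define
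$$P=\sum_l\frac{(c_l-\lambda)_+}{\tau\lambda}\,b_lb_l^\top,\qquad\xi_i=(I+\tau P)^{-1}v_i.$$
For $v=0$ put $\xi=0$, $P=I/n$ and $\lambda=0$. We write $(\xi,P,\lambda)=\operatorname{Clip}(v)$.

**Lemma 3.1.** *We have $P\in\mathcal P$ and*
$$\sum_ip_i\xi_i^\top P\xi_i=\Big\|\sum_ip_i\xi_i\xi_i^\top\Big\|=\lambda^2,\qquad\|\xi\|_p\le\sqrt d\,\lambda.\tag{3}$$
*Moreover, the map $v\mapsto\xi$ is nonexpansive for $\|\cdot\|_p$.*

**Proof.** The choice of $\lambda$ gives $\operatorname{tr}P=1$. The matrix $\sum_ip_i\xi_i\xi_i^\top=\sum_l\min\{c_l,\lambda\}^2b_lb_l^\top$ has rank at most $d$, and $P$ is supported on its top eigenspace. This gives (3).

Let $(\xi',P',\lambda')=\operatorname{Clip}(v')$. By (3) and the Cauchy–Schwarz inequality, both $\langle P\xi,\xi'\rangle_p$ and $\langle P'\xi',\xi\rangle_p$ are at most $\lambda\lambda'$. Hence $\langle P\xi-P'\xi',\xi-\xi'\rangle_p\ge(\lambda-\lambda')^2\ge0$. Since $v=\xi+\tau P\xi$, we obtain $\langle v-v',\xi-\xi'\rangle_p\ge\|\xi-\xi'\|_p^2$. □

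**Algorithm 1** (input $p$). Set $z^0=0$. For $k=0,\dots,K$, perform the following steps.

1. Solve each scenario $i$ at $z_i^k$ to obtain $y_i^k$. If $k\ge1$, replace $y_i^k$ by the nearest point satisfying
$$\|(z_i^k-\mu y_i^k)-(z_i^{k-1}-\mu y_i^{k-1})\|\le\|z_i^k-z_i^{k-1}\|.\tag{4}$$
2. Put $x^k=\sum_ip_iy_i^k$ and $v_i^k=z_i^k-\mu(y_i^k-x^k)$.
3. Compute $(\xi^k,P^k,\lambda^k)=\operatorname{Clip}(v^k)$ and put $z^{k+1}=\frac{k+1}{k+2}\xi^k$.

Return the values $(x,y,z,\xi,P,\lambda)$ with index $K$.

**Lemma 3.2.** *The output satisfies $\sum_ip_i\xi_i=0$, and $z_i\in T_i(y_i)$ for every genuine $i$. With $e=z-\xi$, we have*
$$\mu(y_i-x)=e_i-\tau P\xi_i,\qquad\|z\|_p\le\sqrt d\,\lambda,\qquad\|e\|_p\le\frac{\eta\lambda}{2\sqrt d}.\tag{5}$$

**Proof.** For a genuine scenario, (4) follows from strong monotonicity by expanding the square. Its answers are therefore never altered. By induction, $z^k$, $v^k$ and $\xi^k$ have $p$-mean zero. The identity in (5) restates $v_i=\xi_i+\tau P\xi_i$.

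The family $v^k$ is obtained by centering $z^k-\mu y^k$, and centering is nonexpansive. Thus (4) and Lemma 3.1 give $\|\xi^k-\xi^{k-1}\|_p\le\|z^k-z^{k-1}\|_p$. With $e^k=z^k-\xi^k$, we have
$$\xi^k-\xi^{k-1}=-e^k-\frac{z^k}k,\qquad z^k-z^{k-1}=-e^{k-1}-\frac{z^k}k,\qquad\frac{z^k}k=\frac{z^{k-1}-e^{k-1}}{k+1}.$$
Square the preceding inequality and multiply by $k(k+1)$. This shows that
$$\Psi_k=k(k+1)\|e^k\|_p^2+2(k+1)\langle e^k,z^k\rangle_p$$
is nonincreasing. Since $\Psi_0=0$, we get $K\|e\|_p^2+2\langle e,z\rangle_p\le0$. Consequently $\|z\|_p\le\|z-e\|_p=\|\xi\|_p$ and $\|e\|_p\le2\|z\|_p/K$. Now apply (3). □

The accuracy in (5) is relative to $\lambda$. This is why the number of rounds does not depend on the scale of the data. The next lemma is the main estimate.

**Lemma 3.3.** *Let $\mu=1$ and $\bar x\in S$. Let $a\in[0,1]^N$ vanish on the corrupted scenarios, and let $\zeta_i\in T_i(\bar x)$ whenever $a_i>0$. Put $q_i=a_ip_i$, and suppose that $m=\sum_iq_i>0$. For the output of Algorithm 1, define*
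$$\bar\xi=\frac1m\sum_iq_i\xi_i,\qquad\bar\zeta=\frac1m\sum_iq_i\zeta_i,\qquad\nu_q^2=\Big\|\sum_iq_i\zeta_i\zeta_i^\top\Big\|,\qquad\bar u=x-\bar x-\tau P\bar\xi,$$
$$V=\sum_iq_i(\xi_i-\bar\xi)^\top P(\xi_i-\bar\xi),\qquad\Delta_i=(z_i-\zeta_i)^\top(y_i-\bar x)-\mu\|y_i-\bar x\|^2.$$
*Then $\Delta_i\ge0$ whenever $q_i>0$, and*
$$m\|\bar\xi\|^2\le(1-m)\lambda^2,\tag{6}$$
$$2\sum_iq_i\Delta_i+m\|\bar u\|^2+\tau V\le(\tau+\eta)\nu_q^2+2(1-m+\eta)\lambda^2+2m\|\bar\zeta\|^2.\tag{7}$$

**Proof.** Since $\xi$ has $p$-mean zero, $m\bar\xi=\sum_ip_i(a_i-m)\xi_i$. Also $\sum_ip_i(a_i-m)^2\le m(1-m)$. The Cauchy–Schwarz inequality and (3) give (6).

Strong monotonicity of $T_i$ gives $\Delta_i\ge0$. Put $u_i=x-\bar x-\tau P\xi_i$ and $h_i=\xi_i-\zeta_i-u_i$. By (5),
$$y_i-\bar x=u_i+e_i,\qquad z_i-\zeta_i=h_i+(y_i-\bar x),\qquad\Delta_i=h_i^\top(y_i-\bar x).$$
In particular, $\Delta_i\ge0$ implies $\|h_i\|\le\|z_i-\zeta_i\|$. Summing the last identity gives
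$$\sum_iq_i(\Delta_i+\|u_i\|^2)=\sum_iq_i(\xi_i-\zeta_i)^\top u_i+\sum_iq_ih_i^\top e_i.\tag{8}$$
Since $\sum_iq_i\|\zeta_i\|^2\le d\nu_q^2$, the bounds in (5) yield
$$\sum_iq_ih_i^\top e_i\le\tfrac\eta2\lambda(\lambda+\nu_q)\le\tfrac34\eta\lambda^2+\tfrac14\eta\nu_q^2.\tag{9}$$
Next, $u_i=\bar u-\tau P(\xi_i-\bar\xi)$, and so
$$\sum_iq_i(\xi_i-\zeta_i)^\top u_i=m(\bar\xi-\bar\zeta)^\top\bar u-\tau V+\tau\sum_iq_i\zeta_i^\top P(\xi_i-\bar\xi).$$
The first term on the right is at most $\frac m2\|\bar u\|^2+m\|\bar\xi\|^2+m\|\bar\zeta\|^2$. Because $\operatorname{tr}P=1$, we have $\sum_iq_i\zeta_i^\top P\zeta_i\le\nu_q^2$. The last term is therefore at most $\frac\tau2(\nu_q^2+V)$. Finally, $\sum_iq_i\|u_i\|^2\ge m\|\bar u\|^2$. Insert these estimates and (6) into (8), and multiply by two. □

### 3.2. Reweighting and the error bound

**Algorithm 2** (input $\eta$). Start from $w_i=1/N$. For $j=1,2,\dots$, perform the following steps.

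1. Put $W=\sum_iw_i$ and run Algorithm 1 with $p=w/W$. Record $x^{(j)}=x$ and $\lambda_j=\lambda$.
2. If $\lambda=0$, stop. Otherwise replace each positive $w_i$ by $w_i(1-r_i/r_{\max})$, where $r_i=\xi_i^\top P\xi_i$ and $r_{\max}=\max\{r_i:w_i>0\}$. Stop if all weights are zero.

Put $\varrho_j=16\sqrt\eta\,\lambda_j/(\mu\gamma)$. Let $l$ be the largest index such that $\|x^{(l)}-x^{(j)}\|\le2\varrho_j$ for all $j<l$. Return the projection $x_\eta$ of $x^{(l)}$ onto $S$.

Each update removes at least one scenario, so the algorithm takes at most $N(K+1)$ rounds.

**Definition 3.1.** A point $\bar x\in S$ is *$(\eta,\nu)$-balanced* if there are $a\in[0,1]^N$, vanishing on the corrupted scenarios, and $\zeta_i\in T_i(\bar x)$ for $a_i>0$, such that
$$\frac1N\sum_ia_i\ge1-\eta,\qquad\Big\|\frac1N\sum_ia_i\zeta_i\zeta_i^\top\Big\|\le\nu^2,\qquad\Big\|\frac1N\sum_ia_i\zeta_i\Big\|\le\nu\sqrt\eta.\tag{10}$$

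This condition involves the scenarios only at $\bar x$. The algorithm is not given $\nu$.

**Theorem 3.1.** *Under (A1), every $(\eta,\nu)$-balanced point $\bar x$ satisfies*
$$\|x_\eta-\bar x\|\le\frac{136\,\nu\sqrt\eta}{\mu(1-2\eta)^{3/2}}.$$

**Proof.** After dividing all mappings by $\mu$, we may assume $\mu=1$. Put $\lambda_*=\nu\sqrt{8/\gamma}$. Call the weights *safe* if
$$\sum_ia_i(1/N-w_i)\le\sum_i(1-a_i)(1/N-w_i).\tag{11}$$
The initial weights are safe. Consider a step with safe weights, and use the notation of Lemma 3.3.

By (10) and (11), $W(2m-1)=\sum_i(2a_i-1)w_i\ge\gamma$. As $W\le1$, it follows that
$$m-\frac12\ge\frac\gamma{2W},\qquad1-m\le\eta,\qquad W\ge Wm\ge\gamma.\tag{12}$$
We also have $m\|\bar\zeta\|^2\le\nu_q^2\le\nu^2/W$. The right side of (11) is at most $\eta$, so (10) and the Cauchy–Schwarz inequality give $\|\sum_ia_iw_i\zeta_i\|\le2\nu\sqrt\eta$. Hence
$$m\|\bar\zeta\|^2\le\frac{\nu^2}W\min\Big\{1,\frac{4\eta}\gamma\Big\}\le\frac{6\eta\nu^2}W.$$
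Put $\bar\lambda=\max\{\lambda,\lambda_*\}$. Since $13\eta\le\tau$ and $4\eta=\tau\gamma/4$, inequality (7) gives
$$m\|\bar u\|^2+\tau V\le(\tau+13\eta)\frac{\nu^2}W+4\eta\lambda^2\le\frac{\tau\gamma}{2W}\bar\lambda^2.\tag{13}$$

We draw two conclusions. First, (12) and (13) give $\|\bar u\|\le\sqrt\tau\,\bar\lambda$, while (6) gives $\|\bar\xi\|\le\lambda$. Therefore
$$\|x-\bar x\|\le(\sqrt\tau+\tau)\bar\lambda\le\frac{16\sqrt\eta}\gamma\bar\lambda.\tag{14}$$
Second, if $\lambda>\lambda_*$, then (6), (12) and (13) give
$$\sum_ia_ip_ir_i=V+m\bar\xi^\top P\bar\xi\le\Big(\frac\gamma{2W}+1-m\Big)\lambda^2\le\frac{\lambda^2}2=\frac12\sum_ip_ir_i.$$
In this case the update increases the left side of (11) by no more than the right side. The new weights are then safe, and in particular nonzero.

Since the algorithm terminates, there is a first index $j_*$ with $\lambda_{j_*}\le\lambda_*$, and all steps up to $j_*$ have safe weights. Put $\varrho_*=16\sqrt\eta\,\lambda_*/\gamma$. By (14), $\|x^{(j_*)}-\bar x\|\le\varrho_*$. For $j<j_*$ we have $\|x^{(j)}-\bar x\|\le\varrho_j$ and $\varrho_j>\varrho_*$. Thus $j_*$ passes the final test, so $l\ge j_*$ and
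$$\|x^{(l)}-\bar x\|\le2\varrho_{j_*}+\varrho_*\le3\varrho_*.$$
Projection onto $S$ does not increase this distance, and $48\sqrt8<136$. □

**Remark 3.1.** Theorem 3.1 tolerates inexact solves. Let $\mu=1$, and let each genuine answer have error at most $\iota$. The projection in (4) adds at most the previous error to the current one, so the final error is at most $\iota'=(K+1)\iota$. Then $\Delta_i\ge-2\iota'\|z_i-\zeta_i\|-\iota'^2$ and $\|h_i\|\le\|z_i-\zeta_i\|+\iota'$. If $\iota'\le\eta\nu/(30\sqrt d)$, the resulting extra terms in (13) total at most $\frac\eta2(\lambda^2+\nu^2/W)$. This is the slack given up in passing from (9) to (13).

Section 4.3 uses a second rule for selecting a step.

**Corollary 3.1.** *Let (A1) hold, let $\eta\le1/8$, and let $\bar x$ be $(\eta,\nu)$-balanced. Among the steps of Algorithm 2 with $W\ge1-2\eta$, select one with the least $\lambda$. At this step,*
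$$\sum_ia_iw_i\ge1-3\eta,\qquad\sum_ia_iw_i\Delta_i\le\frac{55\eta\nu^2}\mu,\qquad\sum_ia_iw_i\|y_i-x\|^2\le\frac{6000\eta^2\nu^2}{\mu^2}.$$

**Proof.** Again let $\mu=1$. By (12), step $j_*$ is eligible, so $\lambda^2\le\lambda_*^2\le11\nu^2$. At most $2\eta$ of the weight has been removed. This gives the first claim, and also $\|\sum_ia_iw_i\zeta_i\|\le(1+\sqrt2)\nu\sqrt\eta$. Since $W\ge3/4$ and $Wm\ge5/8$, we have
$$\tau\le22\eta,\qquad\nu_q^2\le\tfrac43\nu^2,\qquad1-m\le\tfrac43\eta,\qquad m\|\bar\zeta\|^2\le13\eta\nu^2.$$
The right side of (7) is thus at most $110\eta\nu^2$. As $a_iw_i\le q_i$, the second claim follows. Finally, (3), (5) and $P^2\preceq P$ give $\sum_ip_i\|y_i-x\|^2\le(\tau+\eta)^2\lambda^2\le6000\eta^2\nu^2$. □

## 4. Convergence analysis

For $\delta\in(0,1)$, write
$$\Gamma=1-2\varepsilon,\qquad\ell=\log(2/\delta),\qquad\mathcal E=\sqrt{\operatorname{tr}\Sigma/N}+\sqrt{\|\Sigma\|(\varepsilon+\ell/N)}.$$

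### 4.1. Robustness to heavy tails and outliers

We first show that $x^*$ is balanced. The proof combines truncation as in [23] with the Gaussian rounding and minimax arguments of [8,11].

**Lemma 4.1.** *Assume (A2). Let $k\ge1$ be an integer and $s^2=\|\Sigma\|+\operatorname{tr}\Sigma/k$. With probability at least $1-2e^{-k/2}$, whatever the adversary does, $x^*$ is $(\eta,81s)$-balanced for every $\eta\in[\varepsilon+4k/N,\,1/2)$.*

**Proof.** Put $\zeta_i=F(x^*,\omega_i)-\mathbb E[F(x^*,\omega)]$. By (A2), $\zeta_i\in T_i(x^*)$. The case $s=0$ is immediate. Otherwise let $B=20s\sqrt{N/k}$, so that
$$N\|\Sigma\|\le kB^2/400,\qquad\sqrt{N\operatorname{tr}\Sigma}\le kB/20.$$

Apply Lemma 2.1 to $\phi(u)=\min\{u^2/B^2,1\}$. Part (i) gives $\mathbb EZ'\le k/400+k/5$. By (iii) and Markov's inequality, $Z'\le k$ with probability at least $1-e^{-k/2}$.

Next let $\psi$ be the projection onto $[-B,B]$. Then $|u-\psi(u)|\le u^2/(4B)$, so $N|\mathbb E\psi(v^\top\zeta_1)|\le kB/1600$ for $\|v\|\le1$. By (i) and (ii), with probability at least $1-e^{-k/2}$,
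$$\sup_{\|v\|\le1}\sum_i\psi(v^\top\zeta_i)\le\Big(\frac1{1600}+\frac15+\frac1{20}+\frac32\Big)kB\le2kB.\tag{15}$$
Assume that both events occur.

Fix $P\in\mathcal P$, and let $v$ be a centered Gaussian vector with covariance $P$. A standard normal variable $\chi$ satisfies $\mathbb E\min\{\chi^2,1\}>1/2$. Hence
$$\sum_i\min\{\zeta_i^\top P\zeta_i/B^2,1\}\le2\,\mathbb E_v\sum_i\phi(v^\top\zeta_i)\le2\,\mathbb E_v(1+\|v\|^2)Z'\le4k.$$
The indicators $a_i$ of the conditions $\zeta_i^\top P\zeta_i\le B^2$ therefore satisfy $\sum_i(1-a_i)\le4k$ and $\sum_ia_i\zeta_i^\top P\zeta_i\le4kB^2$. By the minimax theorem, a single $a\in[0,1]^N$ satisfies both inequalities for all $P\in\mathcal P$. Thus $\|\frac1N\sum_ia_i\zeta_i\zeta_i^\top\|\le(40s)^2$.

For a unit vector $v$, (15) now gives
$$\sum_ia_iv^\top\zeta_i\le\sum_i\psi(v^\top\zeta_i)+B\sum_i(1-a_i)+\frac1{4B}\sum_ia_i(v^\top\zeta_i)^2\le7kB.$$
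So $\|\frac1N\sum_ia_i\zeta_i\|\le70s\sqrt{4k/N}$. Finally, reset $a_i$ to zero on the corrupted scenarios. This changes the last mean by at most $40s\sqrt\varepsilon$. Since $70^2+40^2<81^2$, condition (10) follows. □

We shall choose $k$ as follows. If $2\ell\le t\le\Gamma N/32$, then $k=\lceil t\rceil$ and $\eta=\varepsilon+4k/N$ satisfy
$$2e^{-k/2}\le\delta,\qquad\eta\le\varepsilon+8t/N,\qquad1-2\eta\ge\Gamma/2.\tag{16}$$

**Theorem 4.1.** *Assume (A1), (A2) and $\Gamma N\ge64\ell$. Let $k=\lceil\max\{2\ell,\Gamma\varepsilon N/32\}\rceil$ and $\eta=\varepsilon+4k/N$. Algorithm 2 takes $O(dN^2)$ rounds and, with probability at least $1-\delta$,*
$$\|x_\eta-x^*\|\le\frac{C\,\mathcal E}{\mu\Gamma^2}.$$

**Proof.** By (16), $\eta\le16(\varepsilon+\ell/N)$. Also $\eta N/k\le36/\Gamma$. Hence
$$s^2\eta=\|\Sigma\|\eta+\frac{\operatorname{tr}\Sigma}N\cdot\frac{\eta N}k\le\frac{36\,\mathcal E^2}\Gamma.\tag{17}$$
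Combine this with Lemma 4.1, Theorem 3.1 and (16). The count of rounds follows from $\eta\ge1/N$. □

**Remark 4.1.** For $S=\mathbb R^n$ and $F(x,\omega)=\mu x-\omega$, we have $x^*=\mathbb E\omega/\mu$. The error $\mathcal E$ is optimal for mean estimation under finite covariance; see [23] and the references there. Theorem 4.1 is therefore optimal up to a constant when $\varepsilon$ is bounded away from $1/2$.

### 4.2. Adaptivity and efficiency

Now suppose that $\varepsilon$ is unknown and a scale $\sigma>0$ is given. Let $x_0$ be the SAA solution, which solves the variational inequality for the average of the reported mappings. If corruption prevents its computation, let $x_0$ be any point of $S$.

Consider the grid $\{0,1/N,2/N,\dots\}\cap[0,1/2)$. Compute $x_\eta$ at every positive grid point, and put
$$\rho(\eta)=\frac{10^5\sigma\sqrt\eta}{\mu(1-2\eta)^2}.$$
Let $\hat\eta$ be the smallest grid point such that $\|x_{\hat\eta}-x_\eta\|\le2\rho(\eta)$ for all grid points $\eta>\hat\eta$. Define $\hat x=x_{\hat\eta}$. This takes one SAA solve and $O(dN^2\log N)$ rounds.

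**Theorem 4.2.** *Assume (A1) and (A2), and fix $\sigma>0$ with $\sigma^2\ge\|\Sigma\|$.*

(i) *Let $N\ge\operatorname{tr}\Sigma/\sigma^2$. For every $\varepsilon$ and $\delta$ with $\Gamma N\ge64\ell$, with probability at least $1-\delta$,*
$$\|\hat x-x^*\|\le\frac C{\mu\Gamma^2}\left(\sqrt{\frac{\operatorname{tr}\Sigma}N}+\sigma\sqrt{\varepsilon+\frac\ell N}\right).$$

(ii) *If no scenario is corrupted and the sample covariance of $F_1(x_0),\dots,F_N(x_0)$ has norm at most $4\sigma^2$, then $\hat x=x_0$.*

(iii) *Suppose that no scenario is corrupted and that $\mathbb E\sup_{x\in S,\,\|x-x^*\|\le r}\|F(x,\omega)\|^2<\infty$ for some $r>0$. Then, almost surely, $\hat x=x_0$ for all sufficiently large $N$.*

**Proof.** (i) Use (16) with $t=\max\{2\ell,\Gamma\operatorname{tr}\Sigma/(32\sigma^2)\}$, and call the resulting grid point $\eta_*$. Then $s^2\le33\sigma^2/\Gamma$. On the event of Lemma 4.1, Theorem 3.1 gives $\|x_\eta-x^*\|\le\rho(\eta)$ for all grid points $\eta\ge\eta_*$. Here we used $\Gamma\ge1-2\eta$ and $136\cdot81\sqrt{33}<10^5$.

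Since $\rho$ is increasing, $\eta_*$ passes the test. Hence $\hat\eta\le\eta_*$ and $\|\hat x-x^*\|\le3\rho(\eta_*)$. By (16), $\eta_*\le\varepsilon+16\ell/N+\operatorname{tr}\Sigma/(4N\sigma^2)$ and $1-2\eta_*\ge\Gamma/2$. The bound follows.

(ii) The vectors $\zeta_i=F_i(x_0)-\frac1N\sum_jF_j(x_0)$ belong to $T_i(x_0)$ and sum to zero. Thus $x_0$ is $(\eta,2\sigma)$-balanced for every $\eta$. Theorem 3.1 gives $\|x_\eta-x_0\|\le\rho(\eta)$ at every positive grid point, so $\hat\eta=0$.

(iii) Strong monotonicity gives $\mu\|x_0-x^*\|\le\|\frac1N\sum_iF_i(x^*)-\mathbb E[F(x^*,\omega)]\|$, so $x_0\to x^*$ almost surely. The functions $F$ and $FF^\top$ are continuous in $x$ and have integrable envelopes near $x^*$. By the uniform law of large numbers, the sample covariance at $x_0$ converges to $\Sigma$ almost surely. Now apply (ii). □

Under the hypothesis of (iii), $\hat x$ has every limit distribution that SAA has. In particular, it has the locally minimax optimal limit law under the regularity conditions of [7]. The same estimator, with the same tuning, satisfies (i).

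**Remark 4.2.** Some prior information such as $\sigma$ is needed to have both properties. Suppose that an estimator is consistent for every law with finite variance. It is then also consistent for a mixture of the true law with a small, distant point mass. Its asymptotic bias under contamination is therefore unbounded.

### 4.3. Monotone scenarios with a strongly monotone mean

We now replace (A1) by the following assumption.

**(A3)** $F=F^0+Q$, where every $F^0(\cdot,\omega)$ is monotone and $L$-Lipschitz on $\mathbb R^n$, and every $Q(\cdot,\omega)$ is monotone and continuous on $S$. For a known $\mu>0$ and all $x,y\in\mathbb R^n$,
$$\mathbb E\big[(F^0(x,\omega)-F^0(y,\omega))^\top(x-y)\big]\ge\mu\|x-y\|^2.$$

The decomposition need not be known. An affine $F^0$ gives a monotone version of the perturbed affine problems of [22]. Put $\kappa=L/\mu$. The next lemma shows that moving the evaluation point costs only a quadratic term. This is what leads to the threshold $1/\kappa$ in place of $1/\kappa^2$.

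**Lemma 4.2.** *Let $\Phi:\mathbb R^n\to\mathbb R^n$ be monotone and $L$-Lipschitz with $\Phi(0)=0$, and put $D(h)=h^\top\Phi(h)$. Then*
$$D\big((u+\theta)/2\big)\le D(u)+L\|\theta\|^2\qquad\forall u,\theta\in\mathbb R^n.$$

**Proof.** Let $v=(u+\theta)/2$, so that $u-v=v-\theta=(u-\theta)/2$. The inequality $(\Phi(u)-\Phi(v))^\top(u-v)\ge0$ gives
$$D(v)\le\tfrac12D(u)+\theta^\top\big(\Phi(v)-\tfrac12\Phi(u)\big)\le\tfrac12D(u)+\theta^\top\big(\Phi(u/2)-\tfrac12\Phi(u)\big)+\tfrac L2\|\theta\|^2.$$
Add the same inequality for $-\theta$, and use $D\ge0$. □

Let $\beta=10^{-5}\mu$, take $k$ and $\eta$ as in Theorem 4.1, and fix a deterministic $\hat x^0\in S$. For $t=0,\dots,J-1$, run Algorithm 2 with modulus $\beta$ on the mappings $F_i+\beta(\cdot-\hat x^t)$. Select a step as in Corollary 3.1, and let $\hat x^{t+1}$ be the projection of its point $x$ onto $S$. This takes $O(JdN^2)$ rounds, with solves applied to the regularized mappings.

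**Theorem 4.3.** *Assume (A2) and (A3), and let $R>0$ satisfy $\|\hat x^0-x^*\|\le R$. Suppose that $\varepsilon+\ell/N\le c/\kappa$, for a sufficiently small absolute constant $c$, and that*
$$N\ge8\kappa\big(n\log(17\kappa)+\log(J/\delta)\big).$$
*If $F^0$ is affine in $x$, the last condition may be replaced by $N\ge8\kappa\log(n/\delta)$. Then, with probability at least $1-2\delta$,*
$$\|\hat x^J-x^*\|\le2^{-J}R+C\,\mathcal E/\mu.$$

**Proof.** Choose $c$ so that $\Gamma N\ge64\ell$ and $\eta\kappa\le10^{-7}$. Put $\nu=81s$ and $R_t=\max\{2^{-t}R,\nu\sqrt\eta/\beta\}$. For the original samples define
$$D_i(h)=h^\top\big(F^0(x^*+h,\omega_i)-F^0(x^*,\omega_i)\big)\in[0,L\|h\|^2].$$
We claim that, with probability at least $1-\delta$,
$$\frac1N\sum_iD_i(h)\ge\frac\mu4\|h\|^2\quad\text{whenever }\|h\|=R_t/4\text{ for some }t<J.\tag{18}$$
For affine $F^0$, apply Lemma 2.1(iv) to the symmetric parts of its matrices. In general, a sphere of radius $b$ has a net of mesh $b/(8\kappa)$ with at most $(17\kappa)^n$ points. By Lemma 2.1(iv) in dimension one, the average at a given net point is at least $\mu b^2/2$, except with probability $e^{-N/(8\kappa)}$. Each $D_i$ is $2Lb$-Lipschitz on the sphere. A union bound proves (18).

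Assume (18) and the event of Lemma 4.1. We show by induction that $\|\hat x^t-x^*\|\le R_t$, the case $t=0$ being clear. If this holds for $t$, the vectors $\zeta_i+\beta(x^*-\hat x^t)$ show that $x^*$ is $(\eta,2\beta R_t/\sqrt\eta)$-balanced for the regularized scenarios. Corollary 3.1, with modulus $\beta$, gives
$$\sum_ia_iw_i\Delta_i\le220\beta R_t^2,\qquad\sum_ia_iw_i\|y_i-x\|^2\le24000\,\eta R_t^2.$$
The regularization cancels in $\Delta_i$. By the monotonicity of $Q$ and $\mathcal N_S$, followed by Lemma 4.2,
$$\Delta_i\ge D_i(y_i-x^*)\ge D_i\big((x-x^*)/2\big)-L\|y_i-x\|^2.$$

Suppose that $\|x-x^*\|>R_t/2$. Let $h$ be the vector of length $R_t/4$ in the direction of $x-x^*$. By monotonicity, $D_i$ is nondecreasing along rays from the origin, so $D_i((x-x^*)/2)\ge D_i(h)$. Using (18) and $\sum_i(1/N-a_iw_i)\le3\eta$, we obtain
$$\frac{\mu R_t^2}{128}\le\Big(\frac\mu4-3\eta L\Big)\|h\|^2\le\sum_ia_iw_iD_i(h)\le(220\beta+24000\,\eta L)R_t^2<\frac{\mu R_t^2}{200}.$$
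This is a contradiction. Hence $\|\hat x^{t+1}-x^*\|\le R_t/2\le R_{t+1}$. The theorem now follows from (17). □

**Remark 4.3.** The order $1/\kappa$ cannot be improved. Let $S=\mathbb R^n$, and let $F(x,\omega)$ equal $L(x-x^*)$ with probability $1/\kappa$ and zero otherwise. Then (A2) and (A3) hold with $\Sigma=0$. Suppose that $\varepsilon\ge3/\kappa$. By Markov's inequality, with probability at least $2/3$ the adversary can replace every nonzero scenario by zero. The data then carry no information about $x^*$.

## 5. Conclusions

For continuous, strongly monotone scenarios, the two aims stated by Lu and Li can be met together. Given the modulus and a bound on the covariance at the solution, one estimator withstands heavy tails and any corrupted fraction below one half. Under a local integrability condition, it also equals SAA on large clean samples. It needs only polynomially many single-scenario solves and one SAA solve.

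The numerical constants have not been optimized, and we do not claim that the power of $1-2\varepsilon$ in (1) is sharp. Our cost bounds count rounds, not bit operations. Adaptivity and efficiency are proved under (A1) only, and their extension to (A3) is left open.

## References

[1] A. Adibi, A. Mitra, G.J. Pappas, H. Hassani, Distributed statistical min-max learning in the presence of Byzantine agents, arXiv:2204.03187, 2022.

[2] D. Bartl, S. Mendelson, On Monte-Carlo methods in convex stochastic optimization, Ann. Appl. Probab. 32 (2022).

[3] S. Boucheron, G. Lugosi, P. Massart, Concentration Inequalities, Oxford University Press, 2013.

[4] M. Charikar, J. Steinhardt, G. Valiant, Learning from untrusted data, in: STOC, 2017.

[5] X. Chen, M. Fukushima, Expected residual minimization method for stochastic linear complementarity problems, Math. Oper. Res. 30 (2005).

[6] A.S. Dalalyan, A. Minasyan, All-in-one robust estimator of the Gaussian mean, Ann. Statist. 50 (2022).

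[7] D. Davis, D. Drusvyatskiy, L. Jiang, Asymptotic normality and optimality in nonsmooth stochastic approximation, Ann. Statist. 52 (2024).

[8] J. Depersin, G. Lecué, Robust sub-Gaussian estimation of a mean vector in nearly linear time, Ann. Statist. 50 (2022).

[9] I. Diakonikolas, G. Kamath, D.M. Kane, J. Li, A. Moitra, A. Stewart, Being robust (in high dimensions) can be practical, in: ICML, 2017.

[10] I. Diakonikolas, G. Kamath, D.M. Kane, J. Li, J. Steinhardt, A. Stewart, Sever: a robust meta-algorithm for stochastic optimization, in: ICML, 2019.

[11] I. Diakonikolas, D.M. Kane, A. Pensia, Outlier robust mean estimation with subgaussian rates via stability, in: NeurIPS, 2020.

[12] J. Diakonikolas, Halpern iteration for near-optimal and parameter-free monotone inclusion and strong solutions to variational inequalities, in: COLT, 2020.

[13] F. Facchinei, J.-S. Pang, Finite-Dimensional Variational Inequalities and Complementarity Problems, Springer, 2003.

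[14] M. Fukushima, Equivalent differentiable optimization problems and descent methods for asymmetric variational inequality problems, Math. Program. 53 (1992).

[15] C. Gao, A. Lowy, X. Zhou, S.J. Wright, Optimal rates for robust stochastic convex optimization, in: FORC, 2025.

[16] E. Gorbunov, M. Danilova, D. Dobre, P. Dvurechensky, A. Gasnikov, G. Gidel, Clipped stochastic methods for variational inequalities with heavy-tailed noise, in: NeurIPS, 2022.

[17] G. Gürkan, A.Y. Özge, S.M. Robinson, Sample-path solution of stochastic variational inequalities, Math. Program. 84 (1999).

[18] B. Halpern, Fixed points of nonexpanding maps, Bull. Amer. Math. Soc. 73 (1967).

[19] D. Hsu, S. Sabato, Loss minimization and parameter estimation with heavy tails, J. Mach. Learn. Res. 17 (2016).

[20] A. Jambulapati, J. Li, T. Schramm, K. Tian, Robust regression revisited: acceleration and improved estimation rates, arXiv:2106.11938, 2021.

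[21] O.V. Lepski, On a problem of adaptive estimation in Gaussian white noise, Theory Probab. Appl. 35 (1990).

[22] F. Lu, S.-j. Li, Method of weighted expected residual for solving stochastic variational inequality problems, Appl. Math. Comput. 269 (2015) 651–663.

[23] G. Lugosi, S. Mendelson, Robust multivariate mean estimation: the optimality of trimmed mean, Ann. Statist. 49 (2021).

[24] M.J. Luo, G.H. Lin, Expected residual minimization method for stochastic variational inequality problems, J. Optim. Theory Appl. 140 (2009).

[25] A. Prasad, A.S. Suggala, S. Balakrishnan, P. Ravikumar, Robust estimation via robust gradient estimation, J. R. Stat. Soc. Ser. B 82 (2020).

[26] R.T. Rockafellar, J. Sun, Solving monotone stochastic variational inequalities and complementarity problems by progressive hedging, Math. Program. 174 (2019).

[27] D. Rohatgi, V. Syrgkanis, Robust generalized method of moments: a finite sample viewpoint, in: NeurIPS, 2022.

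[28] J.A. Tropp, User-friendly tail bounds for sums of random matrices, Found. Comput. Math. 12 (2012).

[29] P. Tseng, Applications of a splitting algorithm to decomposition in convex programming and variational inequalities, SIAM J. Control Optim. 29 (1991).

[30] N. Tupitsa, A.J. Almansoori, Y. Wu, M. Takáč, K. Nandakumar, S. Horváth, E. Gorbunov, Byzantine-tolerant methods for distributed variational inequalities, arXiv:2311.04611, 2023.

[31] B. Zhu, J. Jiao, J. Steinhardt, Robust estimation via generalized quasi-gradients, Inf. Inference 11 (2022).
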